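# On Asymptotic Stability of Misspecified Quantum Trajectories under Weak Decoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional system undergoing imperfect quantum non-demolition measurement and a weak perturbation of strength $\varepsilon$, which may be coherent or dissipative. It is tracked by a filter with a wrong initial state and wrong parameters. We assume, for both the system and the filter, that all outcome probabilities are positive, that they distinguish the pointer states, and that the perturbation connects all pointer states. We show that the relative entropy condition of Bompais and Amini, which ensures stability without perturbation, is necessary and sufficient for the long-time mean infidelity to vanish with $\varepsilon$. Under this condition, an explicit exponent $\kappa$ governs the error. It has order $\varepsilon^\kappa$ if $\kappa<1$, is $O(\varepsilon\ln(1/\varepsilon))$ if $\kappa=1$, and is equivalent to an explicit multiple of $\varepsilon\ln(1/\varepsilon)$ if $\kappa>1$. For the photon box with the parameters simulated by these authors, $\kappa$ lies between $0.50$ and $0.52$.

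## I. INTRODUCTION

A quantum system which is probed repeatedly is described by a Markov chain of conditional states, called a quantum trajectory. The measurement is quantum non-demolition (QND) when it preserves the elements of a basis, the pointer states. If these states produce different statistics, the trajectory converges to one of them [4], [5]. This mechanism underlies the preparation of photon number states in a cavity [2].

In an experiment, the detector makes errors [3], and the state has to be estimated from a guessed initial condition and from approximate parameters. Moreover, the environment makes the system jump between pointer states. A useful estimate must follow these jumps without reporting too many spurious ones.

When the parameters are known, stability with respect to the initial state has been studied well beyond the QND case. In [6], the authors prove exponential selection of the correct sector. In [7], exponential stability is obtained under purification, and [8] characterizes stability for irreducible imperfect measurements. For unknown parameters, Bompais and Amini [1] prove that the estimate selects the correct pointer state under a relative entropy condition. Continuous-time QND models with mismatched parameters are treated in [9]. These two results require the dynamics to preserve the pointer states or subspaces. With decoherence, the simulations of [1] suggest that stability with respect to the parameters is lost, and the question is left open.

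Several classical results are related. In [10], the error of a Wonham filter is controlled uniformly in time as the model error tends to zero. In [11], the optimal filter of a chain with jump rates of order $\varepsilon$ is shown to have error probability of order $\varepsilon\ln(1/\varepsilon)$, with an explicit constant. For a single change point, the false alarms of a mismatched detector are governed by the positive root of a log moment generating function, see e.g. [12]. We use the same root, and the idea of balancing detection delays against false alarms comes from these last two works.

Here we extend the convergence theorem of [1] to weakly perturbed dynamics, with a parameter error which is fixed and need not be small. We assume that the perturbations connect the pointer states, and we add to the hypotheses of [1] that all outcome probabilities are positive. Firstly, we describe the jumps of the true trajectory (Section II). Secondly, we prove an error bound which is uniform in time, and we show that the condition of [1] is necessary for the long-time error to vanish with $\varepsilon$. We also determine the exact order of this error for $\kappa\neq1$, and its leading constant for $\kappa>1$ (Section III). The filter may itself contain coherent terms, so that its populations need not follow a classical filter. Finally, we apply the results to the photon box (Section IV).

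## II. JUMPS BETWEEN POINTER STATES

### A. Quantum trajectories with measurement imperfections and decoherence

Let $\mathcal P$ be an orthonormal basis of $\mathcal H=\mathbb C^d$, $d\ge2$, and write $\Pi_\alpha=|\alpha\rangle\langle\alpha|$. To each outcome $i$ in a finite set $\mathcal Y$ corresponds the map
$$\Phi_i(\rho)=\sum_j\eta_{i,j}V_j\rho V_j^\dagger .$$
The $V_j$ are diagonal in $\mathcal P$, with $\sum_jV_j^\dagger V_j=I$, and $\eta_{i,j}\ge0$, with $\sum_i\eta_{i,j}=1$. We set $p(i|\alpha)=\operatorname{tr}\Phi_i(\Pi_\alpha)$ and $\mathbb P_\alpha=p(\cdot|\alpha)$.

A quantum channel $T_\varepsilon$ acts after each measurement. Thus $i_n=i$ with conditional probability $\operatorname{tr}\Phi_i(\rho_{n-1})$, and
$$\rho_n'=\frac{\Phi_{i_n}(\rho_{n-1})}{\operatorname{tr}\Phi_{i_n}(\rho_{n-1})},\qquad \rho_n=T_\varepsilon(\rho'_n).\tag{1}$$

**Assumption II.1.** All $p(i|\alpha)$ are positive, and the laws $\mathbb P_\alpha$ are distinct.

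Put $\chi_{\alpha\beta}=\sum_j\langle\beta|V_j|\beta\rangle\overline{\langle\alpha|V_j|\alpha\rangle}$. For $\alpha\ne\beta$ we have $|\chi_{\alpha\beta}|<1$, since equality in the Cauchy–Schwarz inequality would give $\mathbb P_\alpha=\mathbb P_\beta$.

**Assumption II.2.** We have $T_\varepsilon=\exp(-\mathrm i\sqrt\varepsilon[H,\cdot]+\varepsilon\mathcal L)+o(\varepsilon)$, where $H=H^\dagger$ and $\mathcal L$ is a Lindblad generator. The Markov generator $Q$ with off-diagonal entries
$$Q_{\alpha\beta}=\langle\beta|\mathcal L(\Pi_\alpha)|\beta\rangle+|H_{\beta\alpha}|^2\,\frac{1-|\chi_{\alpha\beta}|^2}{|1-\chi_{\alpha\beta}|^2}\tag{2}$$
is irreducible. Its invariant law is denoted by $\pi$.

Throughout, $\varepsilon$ is small and $\lambda=\ln(1/\varepsilon)$. The positive constants $c,C$ may change from line to line. They do not depend on $\varepsilon$, on time, or on the initial states, unless this is stated.

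For $\sigma\ge0$, define the amplitudes $x_\beta(\sigma)=\langle\beta|\sigma|\beta\rangle^{1/2}$. If $T$ is a channel and $r_{\gamma\beta}=\langle\beta|T(\Pi_\gamma)|\beta\rangle$, then
$$\big|x_\beta(T\sigma)-r_{\beta\beta}^{1/2}x_\beta(\sigma)\big|\le\sum_{\gamma\ne\beta}r_{\gamma\beta}^{1/2}x_\gamma(\sigma).\tag{3}$$
Indeed, $x_\beta(T\sigma)$ is the Hilbert–Schmidt norm of $\sum_\gamma T^\dagger(\Pi_\beta)^{1/2}\Pi_\gamma\sigma^{1/2}$, and the term $\gamma$ has norm $r_{\gamma\beta}^{1/2}x_\gamma(\sigma)$.

### B. Asymptotic behaviour of the true trajectory

Let $q_\alpha(n)$ and $q'_\alpha(n)$ be the populations of $\rho_n$ and $\rho'_n$. Let $X_n$ maximize $q'_\alpha(n)$, and put
$$\delta_n=1-q'_{X_n}(n),\qquad J_\beta(n)=q_\beta(n)-q_\beta'(n).$$
In this subsection and in Section III-F, $o(1)$ refers to the limit $n\to\infty$ followed by $\varepsilon\to0$.

Jump rates of the type (2) are known [13], [14], and the Lyapunov function below is a variant of the one in [6]. We prove the estimates in the form that we need.

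**Lemma II.1.**

1. For $\nu\in(1/2,1)$, the $\nu$-th moments of $\delta_n$ and of $1-\max_\alpha q_\alpha(n)$ are at most $C(e^{-cn}+\varepsilon^\nu)$.
2. $\mathbb E|J_\beta(n)|\le C(\varepsilon+\sqrt\varepsilon\, e^{-cn})$, and $\limsup_n\mathbb E|J_\beta(n)/\varepsilon|^{3/2}\le C$.
3. $\mathbb Eq_\alpha(n)=\pi_\alpha+o(1)$, and $\mathbb E[J_\beta(n)\mathbf 1_{X_n=\alpha}]=\varepsilon(\pi_\alpha Q_{\alpha\beta}+o(1))$.

*Proof.* The function
$$V=\sum_{\alpha\ne\beta}\min\big(q_\alpha^\nu q_\beta^{1-\nu},\,q_\alpha^{1-\nu}q_\beta^\nu\big)$$
is comparable to $(1-\max q)^\nu$. A measurement multiplies its mean by at most $\max_{\alpha\neq\beta}\sum_ip(i|\alpha)^\nu p(i|\beta)^{1-\nu}<1$.

By (3), $q_\beta(n)\le(1+\theta)q'_\beta(n)+C_\theta\varepsilon$ for any $\theta>0$. We use the subadditivity of the two powers, and absorb the term $\varepsilon^{1-\nu}\min(q'_\alpha,q'_\beta)^\nu$ by Young's inequality. This gives $V(\rho_n)\le(1+2\theta)V(\rho_n')+C_\theta\varepsilon^\nu$. Taking $\theta$ small proves 1.

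We have $\|\rho_n'-\Pi_{X_n}\|\le C\delta_n^{1/2}$, and $[H,\Pi_\alpha]$ has zero diagonal. Hence $|J_\beta(n)|\le C(\varepsilon+\sqrt{\varepsilon\delta_n})$, and 2 follows from 1 with $\nu=3/4$.

For 3, fix $\beta\ne\alpha$ and set
$$\pi_\alpha(n)=\mathbb P(X_n=\alpha),\qquad z_n=\varepsilon^{-1/2}\,\mathbb E\big[\langle\beta|\rho_n'|\alpha\rangle\mathbf 1_{X_n=\alpha}\big].$$
Since $p>0$, the event $X_{n+1}\ne X_n$ requires $\delta_n\ge c$, and so has probability $o(1)$. Also, $\varepsilon^{-1/2}\langle\beta|\rho_n'|\alpha\rangle$ is bounded in $L^{3/2}$ for large $n$. We may therefore replace $X_{n+1}$ by $X_n$ in $z_{n+1}$. Averaging over $i_{n+1}$ gives
$$z_{n+1}=\chi_{\alpha\beta}\big(z_n-\mathrm iH_{\beta\alpha}\pi_\alpha(n)\big)+o(1).$$
As $|\chi_{\alpha\beta}|<1$ and $\pi_\alpha(n+1)=\pi_\alpha(n)+o(1)$, it follows that
$$z_n=-\mathrm iH_{\beta\alpha}\pi_\alpha(n)\frac{\chi_{\alpha\beta}}{1-\chi_{\alpha\beta}}+o(1).$$

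On $\{X_n=\alpha\}$, the entries of $\rho_n'$ outside row and column $\alpha$ are at most $\delta_n$, whose mean is $o(\sqrt\varepsilon)$. Expanding $T_\varepsilon$ to order $\varepsilon$ thus gives
$$\varepsilon^{-1}\mathbb E[J_\beta(n)\mathbf 1_{X_n=\alpha}]=2\operatorname{Im}(H_{\beta\alpha}\bar z_n)+\pi_\alpha(n)\big(\langle\beta|\mathcal L(\Pi_\alpha)|\beta\rangle+|H_{\beta\alpha}|^2\big)+o(1).$$
The right side equals $\pi_\alpha(n)Q_{\alpha\beta}+o(1)$. The same formula holds for $\beta=\alpha$ because $\sum_\beta J_\beta=0$.

Finally, let $\mu(n)=(\mathbb Eq_\alpha(n))_\alpha$. Measurements preserve the mean populations, so $\pi(n)=\mu(n-1)+o(1)$ and $\mu(n)=\mu(n-1)(I+\varepsilon Q)+\varepsilon\, o(1)$. On vectors of zero sum, $(I+\varepsilon Q)^k$ has norm at most $Ce^{-c\varepsilon k}$. Hence $\mu(n)=\pi+o(1)$. ∎

## III. ASYMPTOTIC STABILITY

### A. Unknown initial state and unknown parameters

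The estimate uses QND maps $\hat\Phi_i$, with Kraus operators $\hat V_j$ diagonal in $\mathcal P$, and a channel $\hat T_\varepsilon$. It is driven by the outcomes of (1):
$$\hat\rho_n=\frac{\Psi_{i_n}(\hat\rho_{n-1})}{\operatorname{tr}\Psi_{i_n}(\hat\rho_{n-1})},\qquad\Psi_i=\hat T_\varepsilon\circ\hat\Phi_i .$$
We define $\hat p(i|\alpha)$, $\hat{\mathbb P}_\alpha$ and $\hat q_\alpha(n)$ as before. From now on, $r_{\alpha\beta}=\langle\beta|\hat T_\varepsilon(\Pi_\alpha)|\beta\rangle$.

**Assumption III.1.** All $\hat p(i|\alpha)$ are positive, and the laws $\hat{\mathbb P}_\alpha$ are distinct.

**Assumption III.2.** The channel $\hat T_\varepsilon$ tends to the identity. For $\alpha\ne\beta$, there is $w(\alpha,\beta)\in[1,\infty]$ such that $c\varepsilon^{w(\alpha,\beta)}\le r_{\alpha\beta}\le C\varepsilon^{w(\alpha,\beta)}$, where $\varepsilon^\infty=0$. The directed shortest-path distance $D(\alpha,\beta)$ for the edge lengths $w$ is finite.

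For instance, one can take $\hat T_\varepsilon=T_\varepsilon$ whenever this family is analytic in $\sqrt\varepsilon$. The four assumptions are in force in the rest of this section.

With $S$ the relative entropy, the condition of [1] is
$$\Delta_{\alpha\beta}:=S(\mathbb P_\alpha\|\hat{\mathbb P}_\beta)-S(\mathbb P_\alpha\|\hat{\mathbb P}_\alpha)>0\qquad\text{for all }\alpha\ne\beta.\tag{4}$$
Under (4), convexity shows that the equation below has a unique root $s=s_{\alpha\beta}>0$, and we define $\kappa$ from these roots:
$$\sum_ip(i|\alpha)\left(\frac{\hat p(i|\beta)}{\hat p(i|\alpha)}\right)^{s}=1,\qquad\kappa=\min_{\alpha\ne\beta}D(\alpha,\beta)\,s_{\alpha\beta}.\tag{5}$$
The sum is smaller than one for $0<s<s_{\alpha\beta}$. We also set
$$\tau_{\alpha\beta}=\max_{\gamma\ne\beta}\frac{D(\alpha,\beta)-D(\alpha,\gamma)}{\Delta_{\beta\gamma}},\qquad\Lambda=\sum_{\alpha\ne\beta}\pi_\alpha Q_{\alpha\beta}\tau_{\alpha\beta}>0.\tag{6}$$
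The error is measured by the fidelity $\mathcal F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, through
$$\mathcal E(\varepsilon)=\limsup_{n\to\infty}\mathbb E[1-\mathcal F(\rho_n,\hat\rho_n)].$$

**Theorem III.1.** *For any initial states, $\mathcal E(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if (4) holds. If (4) fails, then $\mathcal E(\varepsilon)\ge c$ for all small $\varepsilon>0$. If (4) holds and all $\hat q_\alpha(0)$ are positive, then for all $n$ and all small $\varepsilon\geq0$,*
$$\mathbb E[1-\mathcal F(\rho_n,\hat\rho_n)]\le C\big(e^{-cn}+\varepsilon^\kappa+\varepsilon\ln(1/\varepsilon)\big),$$
*where $C$ may depend on $\min_\alpha\hat q_\alpha(0)$.*

At $\varepsilon=0$, both channels are the identity and the last two terms vanish. The bound is then summable, so $\mathcal F(\rho_n,\hat\rho_n)\to1$ almost surely, which is the convergence proved in [1].

**Theorem III.2.** *Suppose that (4) holds. For any initial states, as $\varepsilon\to0$:*

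1. *If $\kappa<1$, then $c\varepsilon^\kappa\le\mathcal E(\varepsilon)\le C\varepsilon^\kappa$.*
2. *If $\kappa=1$, then $\mathcal E(\varepsilon)\le C\varepsilon\ln(1/\varepsilon)$.*
3. *If $\kappa>1$, then $\mathcal E(\varepsilon)=(\Lambda+o(1))\,\varepsilon\ln(1/\varepsilon)$.*

No general lower bound is possible in case 2, which contains the exact filter. In the other two cases, the fidelity does not converge to one for any small $\varepsilon>0$. Replacing $\hat T_\varepsilon$ by $\hat T_{\varepsilon^b}$, $b\ge1$, multiplies $\kappa$ and $\Lambda$ by $b$. Hence, whenever (4) holds, the order $\varepsilon\ln(1/\varepsilon)$ can be reached by understating the perturbation in the filter.

In Sections III-B to III-E we feed the filter with independent outcomes. We write $\mathbb P_\alpha$ and $\mathbb E_\alpha$ when their law is $\mathbb P_\alpha$. For a word $u=(i_1,\dots,i_n)$, we put $\Psi_u=\Psi_{i_n}\circ\dots\circ\Psi_{i_1}$ and $\hat p(u|\alpha)=\prod_k\hat p(i_k|\alpha)$. For an initial state $\sigma$, the unnormalized estimate is $\sigma_n=\Psi_u\sigma$.

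### B. Paths and interference

A *path* is a sequence $(z_0,\dots,z_n)$ in $\mathcal P$. Its *likelihood* is $\prod_k\hat p(i_k|z_{k-1})^{1/2}$. Its *weight* is its likelihood multiplied by $r_{\gamma\beta}^{1/2}$ for each jump $\gamma\to\beta$. Its *contribution* is its weight multiplied by $x_{z_0}(\sigma)$. A quantity is taken *relative to $\alpha$* when it is divided by $\hat p(u|\alpha)^{1/2}$.

Let $I_\beta$ be the contribution of the constant path at $\beta$, and $O_\beta$ the total contribution of the other paths ending at $\beta$. The map $\hat\Phi_i$ multiplies $x_\beta$ by $\hat p(i|\beta)^{1/2}$, and $1-C\varepsilon\le r_{\beta\beta}\le1$. Iterating (3) gives
$$(1-Cn\varepsilon)I_\beta-O_\beta\le x_\beta(\Psi_u\sigma)\le I_\beta+O_\beta.\tag{7}$$

The *skeleton* $g$ of a path lists the states visited in succession. Write $|g|$ for its number of jumps and $w(g)\ge|g|$ for its length. At most $n^{|g|}$ paths have skeleton $g$. Summing a geometric series gives, for fixed $a>0$ and $w_0\ge0$,
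$$\sum_{g:\,w(g)\ge w_0}M^{|g|}\varepsilon^{aw(g)/2}\le C\,(M\varepsilon^{a/2})^{w_0}\qquad\text{if }M\ge1,\ \ dM\varepsilon^{a/2}\le\tfrac12.\tag{8}$$

Define
$$m_\beta(\sigma)=\max_\gamma\varepsilon^{D(\gamma,\beta)/2}x_\gamma(\sigma).$$
A density matrix satisfies $m_\beta\ge c\varepsilon^{\bar D/2}$, where $\bar D=\max D$. Paths can interfere destructively, so the inflow into $\beta$ is not bounded below at each step. The next lemma shows that the cancellation cannot occur for all words.

**Lemma III.3.**

1. $c\,m_\beta(\sigma)\le m_\beta(\Psi_i\sigma)\le C\,m_\beta(\sigma)$.
2. For all $A\ge0$, $\sigma\geq0$ and $\beta$, some word $v$ of length $2d$ satisfies $\operatorname{tr}(A\,\Psi_v\sigma)\ge c\,m_\beta(\sigma)^2\langle\beta|A|\beta\rangle$.

*Proof.* The upper bound in 1 follows from (3) and the triangle inequality for $D$. Inequality (3) also gives
$$x_\beta(\sigma)\le Cx_\beta(\Psi_i\sigma)+C\sum_{\gamma\ne\beta}\varepsilon^{w(\gamma,\beta)/2}x_\gamma(\sigma).$$
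Iterating and using (8) yields $x_\beta(\sigma)\le Cm_\beta(\Psi_i\sigma)$, and hence the lower bound.

For 2, let $\sigma\neq0$ and $\mathsf M=\operatorname{diag}(m_\beta(\sigma))$. It is enough to prove
$$\mathsf M^{-1}\Big(\sum_{|v|=2d}\Psi_v\sigma\Big)\mathsf M^{-1}\ge cI.\tag{9}$$
Otherwise, the smallest eigenvalue of the left side tends to zero along a sequence of pairs $(\varepsilon,\sigma)$ with $\varepsilon\to0$.

Let $L_1,\dots,L_{d^2}$ be Kraus operators of $\hat T_\varepsilon$. For $\gamma\ne\beta$,
$$\sum_l|\langle\beta|\mathsf M^{-1}L_l\mathsf M|\gamma\rangle|^2=r_{\gamma\beta}\,m_\gamma^2/m_\beta^2\le C .$$
Pass to a subsequence along which the ordering of the $m_\beta$ is fixed, $\mathsf M^{-1}L_l\mathsf M\to\tilde L_l$, and $\mathsf M^{-1}\sigma\mathsf M^{-1}\to\tilde\sigma$. The displayed quantity tends to zero when $m_\gamma\le m_\beta$, so the $\tilde L_l$ are triangular for this ordering. The limit points of the $L_l$ are Kraus operators of the identity, hence scalars which are not all zero. One $\tilde L_l$, denoted by $\tilde L$, is therefore invertible.

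We may also fix, for each $\beta$, a state $\gamma$ attaining the maximum in $m_\beta$ and a shortest skeleton from $\gamma$ to $\beta$. Every state $\gamma'$ on it satisfies $m_{\gamma'}=\varepsilon^{D(\gamma,\gamma')/2}x_\gamma$. Thus $\tilde\sigma_{\gamma\gamma}=1$, and each edge of the skeleton carries a nonzero entry of some $\tilde L_l$. Consequently, a subspace which is spanned by basis vectors, contains $W_0=\operatorname{ran}\tilde\sigma$, and is invariant under all $\tilde L_l$, must be $\mathcal H$.

Put $W_{n+1}=\sum_{l,j}\tilde L_l\hat V_jW_n$. The limit of the left side of (9) has range $W_{2d}$. Choose an invertible linear combination $\hat V$ of the $\hat V_j$. Since $\tilde L\hat VW_n\subset W_{n+1}$, the dimensions are nondecreasing.

If $\dim W_{n+1}=\dim W_n$, then $W_n$ is invariant under all $\hat V^{-1}\hat V_j$. These diagonal matrices separate the basis vectors, because the laws $\hat{\mathbb P}_\alpha$ are distinct. Hence $W_n$ is spanned by basis vectors.

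If also $\dim W_{n+2}=\dim W_n$, then $W_{n+1}=\tilde LW_n$ is spanned by basis vectors too. As $\tilde L$ has nonzero diagonal entries, $W_{n+1}=W_n$. This space is then invariant under all $\tilde L_l$. It contains $W_0$, since $(\tilde L\hat V)^nW_0\subset W_n=(\tilde L\hat V)^nW_n$. So it equals $\mathcal H$.

The dimension therefore increases at least every second step until it reaches $d$. Thus $W_{2d}=\mathcal H$, a contradiction. ∎

### C. The estimate between two jumps

In this subsection we assume (4), fix $\alpha$, work under $\mathbb P_\alpha$, and take weights and likelihoods relative to $\alpha$. Fix $a\in(0,1]$ smaller than all $2s_{\beta\gamma}$, and set
$$\psi=\varepsilon^\kappa\ \text{ if }\kappa<1,\qquad\psi=\varepsilon\lambda\ \text{ if }\kappa=1,\qquad\psi=\varepsilon\ \text{ if }\kappa>1 .$$
We use three sums over paths with $n$ steps:

- $A_n$ is the total weight of the paths which avoid $\alpha$.
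- $B_n$ is the total likelihood of those paths avoiding $\alpha$ whose skeleton has no repeated state.
- $U_{n,\gamma}$ is the total weight of the paths which start at $\alpha$, leave it without returning, and end at $\gamma\neq\alpha$. We put $U_n=\sum_\gamma U_{n,\gamma}$.

The last bound below is a tail estimate of Kesten–Goldie type [15], [16].

**Lemma III.4.** For all $n$, $\mathbb E_\alpha B_n^a\le Ce^{-cn}$. For $n\le\lambda^3$,
$$\mathbb E_\alpha A_n^a\le Ce^{-cn},\qquad\mathbb E_\alpha U_{n,\gamma}^a\le C\varepsilon^{aD(\alpha,\gamma)/2}.$$
For fixed $K$ and $n\le K\lambda$, $\mathbb E_\alpha\min(1,U_n^2)\le C_K\psi$.

*Proof.* Each step spent outside $\alpha$ multiplies the $a$-th moment of a likelihood by at most some $\vartheta<1$. For a skeleton $g$ occurring in $U_n$, the sum over the jump times of these moments is at most $(1-\vartheta)^{-|g|}$. The first three bounds follow from the subadditivity of $z\mapsto z^a$ and from (8).

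In the same way, the skeletons of length at least $2/a$ contribute $O(\varepsilon)$ to the last bound. Finitely many skeletons $g=(\alpha,\gamma_1,\dots,\gamma_k)$ remain. For one of them, let $Z_n$ be the total likelihood of its paths, and let $s=\min_js_{\alpha\gamma_j}$. We must bound $\mathbb E_\alpha\min(1,\varepsilon^{w(g)}Z_n^2)$.

Subadditivity, or Minkowski's inequality when $2\nu>1$, gives $\sup_n\mathbb E_\alpha Z_n^{2\nu}<\infty$ for $0<\nu<s$. This settles the cases $s>1$ and $sw(g)>\min(\kappa,1)$.

Since $s_{\alpha\gamma_j}w(g)\ge\kappa$ for all $j$, with strict inequality for $j<k$, one case remains. In it, $sw(g)=\kappa\le1$ and only $\gamma_k$ attains $s$. Put $\zeta_l=\ln(\hat p(i_l|\gamma_k)/\hat p(i_l|\alpha))$. Then
$$Z_l=e^{\zeta_l/2}Z_{l-1}+R_l,$$
where $R_l$ collects the paths whose last jump is at time $l$. The $R_l$ have bounded moments of some order greater than $2s$. Squaring gives
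$$Z_n^2=\sum_{l\le n}\tilde R_l\,e^{\zeta_{l+1}+\dots+\zeta_n},\qquad0\le\tilde R_l\le2Z_lR_l,$$
with $\tilde R_l$ independent of $\zeta_{l+1},\dots,\zeta_n$. By Hölder's inequality, the $\tilde R_l$ have bounded moments of some order greater than $s$. They are therefore stochastically dominated by one variable $R$ with $\mathbb ER^s<\infty$.

If $s=1$, then $w(g)=\kappa=1$ and $\mathbb E_\alpha Z_n^2\le Cn$, which suffices. If $s<1$, tilt the law of each outcome by $e^{s\zeta}$. The walk $\zeta_1+\dots+\zeta_l$ then has positive drift, so it spends a bounded mean time in each unit interval. For $y>0$ this gives
$$\sum_{l\ge0}\mathbb E_\alpha\min(1,ye^{\zeta_1+\dots+\zeta_l})\le C\sum_{j\in\mathbb Z}e^{-sj}\min(1,ye^j)\le Cy^s .$$
Taking $y=\varepsilon^{w(g)}R$ and averaging gives the bound $C\varepsilon^\kappa$. ∎

Define
$$y(\sigma)=\sum_{\gamma\ne\alpha}\varepsilon^{D(\gamma,\alpha)/2}x_\gamma(\sigma),\qquad G_\alpha=\frac y{x_\alpha},\qquad Y_n=\sum_{\gamma\ne\alpha}\frac{x_\gamma(\sigma_n)}{x_\alpha(\sigma_n)} .$$
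Note that $1-\hat q_\alpha(n)\le\min(1,Y_n^2)$, and that $G_\alpha\le1$ implies $m_\alpha=x_\alpha$.

Let $\xi_n$ be $x_\alpha(\sigma_n)$ relative to $\alpha$. By (3),
$$|\xi_{n+1}/\xi_n-1|\le C\big(\varepsilon+G_\alpha(\sigma_n)\big).\tag{10}$$
Suppose that $\xi_k/\xi_{n_0}\in[1/2,2]$ for $n_0\le k\le n$. Iterating (3) back to the last visit to $\alpha$ then gives, for $\gamma\ne\alpha$,
$$\frac{x_\gamma(\sigma_n)}{x_\alpha(\sigma_n)}\le4\,(Y_{n_0}A'+U'_\gamma).\tag{11}$$
Here $A'$ and $U'_\gamma$ are $A_{n-n_0}$ and $U_{n-n_0,\gamma}$, computed from the outcomes after time $n_0$.

**Lemma III.5.**

1. Fix $\delta>0$ and any large enough $N$. For small $\varepsilon$ and every $\sigma\ne0$, some word $u$ of length $N$ satisfies $G_\alpha(\Psi_u\sigma)\le\delta$.
2. Let $\sigma$ be a density matrix and $n_0\le\lambda^3$. Outside an event of probability at most $C(e^{-cn_0}+\varepsilon^c)$, we have $Y_{n_0}\le Ce^{Cn_0}/m_\alpha(\sigma)$, and (11) holds for all $n_0\le n\le\lambda^3$.

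*Proof.* A path from $z_0$ to $\gamma\ne\alpha$ satisfies $w(g)+D(\gamma,\alpha)\ge D(z_0,\alpha)$. The excess is at least one if it visits $\alpha$ or if its skeleton repeats a state. For a word $u$ of fixed length $N$, (7) therefore gives, relative to $\alpha$,
$$y(\Psi_u\sigma)\le CB_N\,y(\sigma)+C_N\sqrt\varepsilon\,m_\alpha(\sigma),\qquad x_\alpha(\Psi_u\sigma)\ge(1-C_N\varepsilon)x_\alpha(\sigma)-C_Ny(\sigma),\tag{12}$$
where $C$ does not depend on $N$.

By Lemma III.4, for every large length there is a word $u$ with $B(u)$ as small as we wish. Lemma III.3, with $A=\Psi_u^\dagger(\Pi_\alpha)$, provides $v$ of length $2d$ such that
$$x_\alpha(\Psi_u\Psi_v\sigma)\ge c\,m_\alpha(\sigma)\,\hat p(u|\alpha)^{1/2}.$$
With (12) and part 1 of Lemma III.3, we get $G_\alpha(\Psi_u\Psi_v\sigma)\le CB(u)+C_u\sqrt\varepsilon$. This proves 1.

Now choose $N$ with $\mathbb E_\alpha(2CB_N)^a\le1/2$, where $C$ is the constant in (12). Choose $\delta\in(0,1)$ with $C_N\delta\le1/4$, and put $W_n=\min(G_\alpha(\sigma_n),\delta)^a$.

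If $G_\alpha(\sigma)\le\delta$, then (12) gives $\mathbb E_\alpha W_N\le W_0/2+C\varepsilon^{a/2}$. Otherwise $W_N\le W_0$. In this second case, part 1 shows that $G_\alpha\le\delta/2$ with probability at least $c$ at a fixed time $N'$, which we take to be a multiple of $N$. In both cases,
$$\mathbb E_\alpha W_{N'}\le(1-c)W_0+C\varepsilon^{a/2}.$$
By iteration, $\mathbb E_\alpha W_n\le C(e^{-cn}+\varepsilon^{a/2})$ for all $n$.

Take $c'>0$ small. By Markov's inequality and a union bound, outside an event of the stated probability,
$$G_\alpha(\sigma_n)\le e^{-c'n}+\varepsilon^{1/4}\qquad(n_0\le n\le\lambda^3).$$
We may assume that $n_0$ exceeds a large constant. Then (10) gives $\xi_n/\xi_{n_0}\in[1/2,2]$, and hence (11). Moreover, $x_\alpha(\sigma_{n_0})=m_\alpha(\sigma_{n_0})\ge e^{-Cn_0}m_\alpha(\sigma)$ by Lemma III.3, which bounds $Y_{n_0}$. ∎

Let $\mathcal T_\alpha$ be the set of density matrices with $x_\gamma\le\lambda\,\varepsilon^{D(\alpha,\gamma)/2}$ for all $\gamma$.

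**Proposition III.6.** There is $K$ such that, for every initial density matrix $\sigma$:

1. $\mathbb E_\alpha\min(1,Y_n)^a\le C(e^{-cn}/m_\alpha(\sigma)+\varepsilon^c)$ for $n\le\lambda^3$.
2. $\mathbb P_\alpha(\hat\rho_n\in\mathcal T_\alpha)\to1$ as $\varepsilon\to0$, uniformly in $\sigma$ and $n\ge K\lambda$.
3. $\mathbb E_\alpha[1-\hat q_\alpha(n)]\le C\psi$ for $n\ge K\lambda$.

*Proof.* For 1, combine Lemmas III.4 and III.5 with $n_0=\lceil\theta\min(n,\lambda)\rceil$ and $\theta$ small.

For 2, take $n_0=\lceil\sqrt\lambda\rceil$ and $n=\lceil K\lambda\rceil$. For large $K$, the right side of (11) has $a$-th moment at most $C\varepsilon^{aD(\alpha,\gamma)/2}$ on the good event of Lemma III.5. Markov's inequality concludes, and the Markov property covers larger $n$.

For 3, let $\bar e(n)=\sup_\sigma\mathbb E_\alpha[1-\hat q_\alpha(n)]$, which is nonincreasing in $n$. Choose $N=\lceil K_1\lambda\rceil$ with $K_1$ so large that $\mathbb E_\alpha\min(1,Y_N)^a\le C\varepsilon^c$ for all $\sigma$, and $\mathbb E_\alpha A_k^a\le C\varepsilon$ for $N\le k\le\lambda^3$.

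Suppose that $Y_0\le1$, and let $\zeta$ be the first time when $Y>1$. Before $\zeta$ we have $G_\alpha\le\sqrt\varepsilon$. By (10), inequality (11) holds with $n_0=0$ up to time $\min(\zeta,\lambda^3)$. For $k=O(\lambda)$, Lemma III.4 gives
$$\mathbb E_\alpha[\min(1,Y_k^2);\,\zeta\ge k]\le C(\psi+Y_0^ae^{-ck}).$$
This bounds both $\mathbb P_\alpha(\zeta=k)$ and the error at time $k$ on $\{\zeta>k\}$.

At time $\zeta$ we still have $\hat q_\alpha\ge c$. We restart the filter at $\zeta$, using $\bar e$ if $\zeta\le N$ and part 1 otherwise. For $n=O(\lambda)$, we obtain
$$\mathbb E_\alpha[1-\hat q_\alpha(N+n)]\le C\psi+C(N\psi+Y_0^a)\,\bar e(n)+C\psi\sum_{j\le n}(e^{-cj}+\varepsilon^c).$$
The last sum is bounded. With $\min(1,Y_0)$ in place of $Y_0$, the inequality holds for all initial states. Running the filter for $N$ steps beforehand gives
$$\bar e(n+2N)\le C\psi+C\varepsilon^c\,\bar e(n).$$
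Here $c$ does not depend on the bound imposed on $n/\lambda$. Iterating $\lceil1/c\rceil$ times proves 3. ∎

### D. False alarms

**Proposition III.7.** The following bounds hold for every initial density matrix.

1. If (4) holds and $\kappa$ is attained at $(\alpha,\beta)$, there is $N=O(\lambda)$ such that $N^{-1}\sum_{n<N}\mathbb E_\alpha[1-\hat q_\alpha(n)]\ge c\varepsilon^\kappa$.
2. If $\Delta_{\alpha\beta_0}\le0$ for some $\beta_0\ne\alpha$, there is $N\le\lambda^3$ such that $\mathbb E_\alpha[1-\hat q_\alpha(N)]\ge c$.

In both cases $N$ does not depend on the initial state.

*Proof of 1.* Put $s=s_{\alpha\beta}$, and consider the tilted law
$$\mathbb Q(i)=p(i|\alpha)\big(\hat p(i|\beta)/\hat p(i|\alpha)\big)^s .$$
Let $I=S(\mathbb Q\|\mathbb P_\alpha)>0$, and let $\mu_\gamma$ be the $\mathbb Q$-mean of $\ln(\hat p(i|\gamma)/\hat p(i|\alpha))$. Then $\mu_\beta=I/s$ and $\mu_\alpha=0$. Jensen's inequality gives $\mu_\gamma\le I/s_{\alpha\gamma}$ for $\gamma\ne\alpha$. By the definition of $\kappa$, for all $\gamma$,
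$$(\mu_\gamma-\mu_\beta)\,\kappa/I\le D(\alpha,\gamma)-D(\alpha,\beta)\le D(\beta,\gamma).\tag{13}$$

Stop the record $u$ when $\ln(\hat p(u|\beta)/\hat p(u|\alpha))$ first leaves $[0,h)$, where $h=D(\alpha,\beta)\lambda+C_0$ and $C_0$ is a large constant. Under $\mathbb Q$ this walk has positive drift. By the law of large numbers, the following three properties therefore hold together with $\mathbb Q$-probability at least $c$:

- The walk exits upwards.
- The length of $u$ is $(\kappa/I+o(1))\lambda$.
- On every subinterval, all log-likelihood ratios are within $o(\lambda)$ of their means.

Call such words good. The overshoot above $h$ is bounded, so the good words have total $\mathbb P_\alpha$-probability at least $c\varepsilon^\kappa$.

For a good word, consider a nonconstant path from $\beta$ to $\beta$. By (13), its likelihood relative to $\beta$ is at most $\varepsilon^{-D_g/2-o(1)(|g|+1)}$, where $D_g=\max_{\gamma\in g}D(\beta,\gamma)$. Since $D_g\le\min(w(g)-1,\bar D)$, the total weight of these paths relative to $\beta$ tends to zero by (8). By (7),
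$$\operatorname{tr}\Psi_u\Pi_\beta\ge\hat p(u|\beta)/2 .$$

Let $\sigma$ be a density matrix with $x_\alpha^2\ge1/2$. Lemma III.3, with $A=\Psi_u^\dagger(I)$, gives $v$ of length $2d$ such that, for $C_0$ large,
$$\operatorname{tr}\Psi_u\Psi_v\sigma\ge c\,\varepsilon^{D(\alpha,\beta)}\hat p(u|\beta)\ge2\,\hat p(vu|\alpha).$$
On the other hand, each step multiplies the trace by at most $\hat p(i|\alpha)(1+C(1-\hat q_\alpha))$. Hence the sum of $1-\hat q_\alpha$ along the word $vu$ is at least $c$. This conclusion is immediate if $x_\alpha^2<1/2$.

Cut the record into consecutive trials, each made of $2d$ outcomes followed by a word stopped as above. Under $\mathbb P_\alpha$ the walk has negative drift, so the trials are i.i.d. with bounded mean length. By Wald's identity, at least $c\lambda$ of them start before time $\lambda$ on average. Given the past, each one lasts $O(\lambda)$ steps and accumulates an error at least $c$ with probability at least $c\varepsilon^\kappa$. Summing over the trials proves 1.

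*Proof of 2.* For a signed measure $\nu$, put $\ell_\gamma(\nu)=\sum_i\nu(i)\ln\hat p(i|\gamma)$. The functions $\ln\hat p(\cdot|\gamma)$ are distinct modulo constants. We can thus choose $\nu$ of zero mass such that the $\ell_\gamma(\nu)$ are distinct and $\ell_{\beta_0}(\nu)>\ell_\alpha(\nu)$. Let $\beta$ maximize $(\ell_\gamma(\mathbb P_\alpha),\ell_\gamma(\nu))$ in lexicographic order. Then $\beta\ne\alpha$.

Fix $\theta$ small, then $M$ large, and put
$$\mathbb Q=\mathbb P_\alpha+M^2\nu/\lambda,\qquad n=\lfloor\lambda^2/M\rfloor .$$
For small $\varepsilon$ and $\gamma\ne\beta$, we have $\ell_\beta(\mathbb Q)-\ell_\gamma(\mathbb Q)\ge c_1M^2/\lambda$, with $c_1>0$ independent of $M$.

By Kolmogorov's inequality, with $\mathbb Q$-probability at least $1/2$, all log-likelihood ratios on all subintervals of $[1,n]$ are within $\theta\lambda$ of their means. The density of $\mathbb Q^{\otimes n}$ with respect to $\mathbb P_\alpha^{\otimes n}$ has second moment at most $(1+CM^4/\lambda^2)^n\le e^{CM^3}$. By the Cauchy–Schwarz inequality, the same event has $\mathbb P_\alpha$-probability at least $c$.

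For $u$ in this event, a path has likelihood at most $\varepsilon^{-\theta(|g|+1)/2}$ relative to $\beta$. There is an extra factor $\varepsilon^{c_1M/4}$ if it avoids $\beta$. By (7) and (8), $\operatorname{tr}\Psi_u\Pi_\beta\ge\hat p(u|\beta)/2$. Lemma III.3 then gives $v$ of length $2d$ with
$$(\operatorname{tr}\Psi_u\Psi_v\sigma)^{1/2}\ge c\,m_\beta(\sigma)\,\hat p(u|\beta)^{1/2}.$$
A path from $z_0$ to $\alpha$ through $\beta$ has $w(g)\ge D(z_0,\beta)+1$. Hence, by (7) and (8),
$$x_\alpha(\Psi_u\Psi_v\sigma)\le C\big(\varepsilon^{1/4}m_\beta(\sigma)+\varepsilon^{c_1M/4-1}\big)\,\hat p(u|\beta)^{1/2}.$$
Since $m_\beta\ge c\varepsilon^{\bar D/2}$ and $M$ is large, $\hat q_\alpha\le1/2$ after the word $vu$. This proves 2 with $N=n+2d$. ∎

### E. Delay after a jump

**Proposition III.8.** Assume (4). Let $\alpha\ne\beta$, and let $n/\lambda\to t>0$ as $\varepsilon\to0$. Uniformly over initial states in $\mathcal T_\alpha$, the population $\hat q_\beta(n)$ tends in $\mathbb P_\beta$-probability to $0$ if $t<\tau_{\alpha\beta}$, and to $1$ if $t>\tau_{\alpha\beta}$.

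*Proof.* Put $E(\gamma)=D(\alpha,\gamma)+t\Delta_{\beta\gamma}$, with $\Delta_{\beta\beta}=0$. By (6), $\beta$ is the unique minimizer of $E$ if $t>\tau_{\alpha\beta}$, and is not a minimizer if $t<\tau_{\alpha\beta}$.

We work relative to $\beta$. For a skeleton $g$, let $\gamma_g$ minimize $\Delta_{\beta\gamma}$ over its states. By the law of large numbers, with probability tending to one, every path contributes at most
$$\varepsilon^{[D(\alpha,z_0)+w(g)+t\Delta_{\beta\gamma_g}]/2-o(1)(|g|+1)}.\tag{14}$$
By (8), only finitely many skeletons matter. For a path ending at $\gamma$, the bracket is at least $E(\gamma_g)+D(\gamma_g,\gamma)$, and it is also at least $D(\alpha,\gamma)$. Therefore $x_\beta(\sigma_n)\le\varepsilon^{E(\beta)/2-o(1)}$. If $t>\tau_{\alpha\beta}$, we also get $x_\gamma(\sigma_n)\le\varepsilon^{E(\beta)/2+c}$ for $\gamma\ne\beta$.

It remains to show that a minimizer $\gamma$ of $E$ satisfies
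$$x_\gamma(\sigma_n)\ge\varepsilon^{E(\gamma)/2+o(1)}\tag{15}$$
with probability tending to one.

Fix $\delta\in(0,1)$, and let $\zeta$ be the first time when $G_\gamma\le\delta$. By part 1 of Lemma III.5 and the positivity of $p$, this time has a geometric tail, uniformly in $\varepsilon$. We may therefore restrict ourselves to $\zeta$ below a large constant. By Lemma III.3, the amplitudes at time $\zeta$ satisfy $x_{\gamma'}\le\varepsilon^{D(\alpha,\gamma')/2-o(1)}$ for all $\gamma'$, and $x_\gamma=m_\gamma\ge\varepsilon^{D(\alpha,\gamma)/2+o(1)}$.

Apply (7) from time $\zeta$, after which (14) still holds. The constant path at $\gamma$ contributes $\varepsilon^{E(\gamma)/2+o(1)}$. Call a path ending at $\gamma$ *tight* if $D(\alpha,z_0)+w(g)=D(\alpha,\gamma)$.

For a path which is not tight, the bracket in (14) is at least $E(\gamma)+c$. This follows from the excess length if $\gamma_g=\gamma$, and from the lower bound $E(\gamma_g)+1$ otherwise. These paths are thus negligible.

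On a nonconstant tight path, every state $\gamma'$ before the last jump has $D(\alpha,\gamma')<D(\alpha,\gamma)$. Minimality of $E(\gamma)$ forces $\Delta_{\beta\gamma'}>\Delta_{\beta\gamma}$. So the $\mathbb P_\beta$-mean of $(\hat p(i|\gamma')/\hat p(i|\gamma))^{a'/2}$ is smaller than one for some small $a'>0$. As in Lemma III.4, the total likelihood $Z$ of these paths, relative to $\gamma$, has bounded $a'$-th moment.

Their total contribution is at most $C\delta Z$ times that of the constant path, because $G_\gamma(\sigma_\zeta)\le\delta$. This factor is below $1/2$ with probability at least $1-C\delta^{a'}$. Since $\delta$ is arbitrary, (15) follows. ∎

### F. Proof of Theorems III.1 and III.2

We return to the outcomes of (1). Given functions $f_\alpha$ from density matrices to $[0,1]$, set
$$e_n[f]=\mathbb E\sum_\alpha q_\alpha(n)f_\alpha(\hat\rho_n),\qquad h_{\alpha,j}(\sigma)=\mathbb E_\alpha[f_\alpha(\hat\rho_j)\,|\,\hat\rho_0=\sigma].$$
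The conditional probability of $i_k=i$, multiplied by the resulting $q'_\alpha(k)$, equals $q_\alpha(k-1)p(i|\alpha)$. Telescoping therefore gives, for $N\le n$,
$$e_n[f]=\mathbb E\sum_\alpha q_\alpha(n-N)\,h_{\alpha,N}(\hat\rho_{n-N})+\sum_{j=0}^{N-1}\mathbb E\sum_\beta J_\beta(n-j)\,h_{\beta,j}(\hat\rho_{n-j}).\tag{16}$$
Write $e_n$ for the choice $f_\alpha=1-\hat q_\alpha$, and $e_n'$ for the choice $f_\alpha=\hat q_\alpha(1-\hat q_\alpha)$.

The standard inequalities $\operatorname{tr}(\rho\hat\rho)\le\mathcal F\le(\sum_\alpha\sqrt{q_\alpha\hat q_\alpha})^2$, together with $|\rho_{\alpha\beta}|^2\le q_\alpha q_\beta$, give
$$\big|\mathbb E[1-\mathcal F(\rho_n,\hat\rho_n)]-e_n\big|\le\Gamma_n:=\mathbb E\sum_{\alpha\ne\beta}\sqrt{q_\alpha q_\beta\hat q_\alpha\hat q_\beta}.$$
We bound $\Gamma_n$ in two ways. The first uses the arithmetic-geometric mean inequality. The second uses $q_\alpha q_\beta\le(1-\max q)(q_\alpha+q_\beta)$ and the Cauchy–Schwarz inequality. They give
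$$\Gamma_n\le e_n,\qquad\Gamma_n^2\le C\,e_n'\;\mathbb E\big[1-\max_\alpha q_\alpha(n)\big].\tag{17}$$

*Upper bounds.* Assume (4), and take $N=\lceil K\lambda\rceil$ with $K$ large. For $n\ge2N$, formula (16), Lemma II.1 and part 3 of Proposition III.6 give $e_n\le C(\psi+\varepsilon\lambda)$. By (17), this proves the upper bounds on $\mathcal E$ for all initial states.

Suppose now that all $\hat q_\alpha(0)$ are positive and that $n<2N$. We use (16) back to time zero, with part 1 of Proposition III.6. This gives
$$e_n\le C(e^{-cn}+\varepsilon^c+n\varepsilon+\sqrt\varepsilon)\le Ce^{-c'n},$$
because $n=O(\lambda)$. The bound of Theorem III.1 follows for $\varepsilon>0$. The case $\varepsilon=0$ follows by continuity at fixed $n$.

*Lower bounds.* For large $n$ and any $\alpha$, formula (16) gives
$$e_{n+j}\ge\mathbb E[q_\alpha(n)\,h_{\alpha,j}(\hat\rho_n)]-C\varepsilon j,$$
and $\mathbb Eq_\alpha(n)=\pi_\alpha+o(1)$ with $\pi_\alpha>0$.

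If (4) fails, part 2 of Proposition III.7 gives $\limsup_ne_n\ge c$. Also $\Gamma_n=o(1)$ by (17) and Lemma II.1. This completes the proof of Theorem III.1.

If (4) holds and $\kappa<1$, we average over $j<N$, with $N$ as in part 1 of Proposition III.7. We get $\limsup_ne_n\ge c\varepsilon^\kappa-C\varepsilon\lambda$. Take $\nu>\max(\kappa,1/2)$ in Lemma II.1. Since $e_n'\le e_n$, inequality (17) gives $\Gamma_n=O(\varepsilon^{(\nu+\kappa)/2})=o(\varepsilon^\kappa)$. This proves case 1 of Theorem III.2.

*The case $\kappa>1$.* Take $N=\lceil K\lambda\rceil$ with $K$ large, and in particular larger than all $\tau_{\alpha\beta}$. Apply (16) with $f_\alpha$ the indicator of the complement of $\mathcal T_\alpha$. By part 2 of Proposition III.6, and since $q_{X_n}(n)\ge c$,
$$\mathbb P(\hat\rho_n\notin\mathcal T_{X_n})=o(1).$$
By the $L^{3/2}$ bound of Lemma II.1, this event contributes $o(\varepsilon)$ to each term of the sum over $j$ in (16).

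Now let $f_\alpha=\varphi(\hat q_\alpha)$, where $\varphi(x)=1-x$ or $\varphi(x)=x(1-x)$. The first term of (16) is $O(\psi)=O(\varepsilon)$. Let $j=\lfloor t\lambda\rfloor$, where $t>0$ differs from all $\tau_{\alpha\beta}$. Uniformly on $\mathcal T_\alpha$, we have $h_{\alpha,j}\to0$ by part 1 of Proposition III.6. For $\beta\ne\alpha$, we have $h_{\beta,j}\to\varphi(0)\mathbf 1_{t<\tau_{\alpha\beta}}$ by Proposition III.8.

By parts 2 and 3 of Lemma II.1, the $j$-th term of (16) is therefore
$$\varepsilon\Big(\varphi(0)\sum_{\alpha\ne\beta}\pi_\alpha Q_{\alpha\beta}\mathbf 1_{t<\tau_{\alpha\beta}}+o(1)\Big).$$
All these terms are $O(\varepsilon)$. Dominated convergence in $t$ gives $e_n=(\Lambda+o(1))\varepsilon\lambda$ and $e'_n=o(\varepsilon\lambda)$. Finally, $\mathbb E[1-\max_\alpha q_\alpha(n)]\le e_n$, so (17) gives $\Gamma_n=o(\varepsilon\lambda)$. This proves case 3. ∎

## IV. PHOTON BOX EXAMPLE

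We consider the cavity of [2] with the measurement parameters used in [1]. The pointer states are the photon numbers $k=0,\dots,4$. Decoherence is described by $T_\varepsilon=e^{\varepsilon\mathcal L}$, where $\mathcal L$ has the truncated jump operators $\sqrt{1+n_{th}}\,a$ and $\sqrt{n_{th}}\,a^\dagger$. Here $a$ is the annihilation operator and $n_{th}>0$. This is the trace-preserving version of the first-order map of [1].

Each sample contains at most two atoms, and the law of the number of detected atoms does not depend on $k$. Given $k$, each detected atom is independently reported in the ground state with probability
$$u_k=0.5+0.4\cos\big(\phi_0(k+\tfrac12)+\phi_R\big).$$
The true parameters are $(\phi_0,\phi_R)=(0.78,-0.44)$, and the estimated ones are $(0.83,-0.40)$. With $\hat T_\varepsilon=T_\varepsilon$, all our assumptions hold and $D(k,l)=|k-l|$.

The sum in (5) is the generating function of the number of detected atoms, evaluated at
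$$M_{kl}(s)=u_k\Big(\frac{\hat u_l}{\hat u_k}\Big)^s+(1-u_k)\Big(\frac{1-\hat u_l}{1-\hat u_k}\Big)^s .$$
Thus $s_{kl}$ is the positive root of $M_{kl}(s)=1$. Direct evaluation gives the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $u_k$ | 0.8995 | 0.7981 | 0.5243 | 0.2365 | 0.1010 |
| $\hat u_k$ | 0.9000 | 0.7655 | 0.4584 | 0.1783 | 0.1075 |
| $\max_{l\ne k}M_{kl}(1/2)$ | 0.983 | 0.997 | 0.991 | 0.999 | 0.993 |

The last row shows that (4) holds and that all $s_{kl}$ exceed $1/2$. Since $M_{32}(0.52)\approx1.001$, we obtain
$$0.50<\kappa<0.52 .$$
By Theorem III.2, the long-time infidelity is positive for every small $\varepsilon>0$, in agreement with the simulation of [1]. Its order is close to $\sqrt\varepsilon$.

If the filter uses $\hat T_\varepsilon=T_{\varepsilon^2}$ instead, then $\kappa>1$, and with the same wrong parameters
$$\mathcal E(\varepsilon)\sim2\,\varepsilon\ln(1/\varepsilon)\sum_{|k-l|=1}\frac{\pi_kQ_{kl}}{\Delta_{lk}} .$$
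Here $Q_{k,k-1}=(1+n_{th})k$, $Q_{k,k+1}=n_{th}(k+1)$, and $\pi_k\propto(n_{th}/(1+n_{th}))^k$.

## V. CONCLUSION

For positive and distinct outcome laws, and for weak perturbations connecting the pointer states, the relative entropy condition of [1] characterizes the filters whose long-time error vanishes with the perturbation. The size of this error depends on the exponent $\kappa$. False alarms dominate when $\kappa<1$, and detection delays dominate when $\kappa>1$. We have not identified the leading constant for $\kappa\le1$, and we have not treated vanishing outcome probabilities or infinite-dimensional systems.

## REFERENCES

[1] M. Bompais and N. H. Amini, "On asymptotic stability of non-demolition quantum trajectories with measurement imperfections," arXiv:2304.02462, 2023.

[2] C. Sayrin et al., "Real-time quantum feedback prepares and stabilizes photon number states," *Nature*, vol. 477, 2011.

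[3] A. Somaraju, I. Dotsenko, C. Sayrin, and P. Rouchon, "Design and stability of discrete-time quantum filters with measurement imperfections," *American Control Conference*, 2012.

[4] M. Bauer and D. Bernard, "Convergence of repeated quantum nondemolition measurements and wave-function collapse," *Phys. Rev. A*, vol. 84, 2011.

[5] M. Bauer, T. Benoist, and D. Bernard, "Repeated quantum non-demolition measurements: convergence and continuous time limit," *Ann. Henri Poincaré*, vol. 14, 2013.

[6] T. Benoist, L. Greggio, and C. Pellegrini, "Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements," arXiv:2407.18864, 2024.

[7] M. Bompais, N. H. Amini, J. P. Garrahan, and M. Guţă, "The rate of purification of quantum trajectories," arXiv:2601.14023, 2026.

[8] N. H. Amini, T. Benoist, M. Bompais, and C. Pellegrini, "Asymptotic stability and ergodic properties of quantum trajectories under imperfect measurement," arXiv:2512.05770, 2025.

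[9] W. Liang, S. Xiao, D. Dong, and I. R. Petersen, "Parameter estimation for jump-diffusion stochastic master equations," arXiv:2509.19862, 2025.

[10] P. Chigansky and R. van Handel, "Model robustness of finite state nonlinear filtering over the infinite time horizon," arXiv:math/0604295, 2006.

[11] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, pp. 1–10, 1996.

[12] A. Cooper and S. Meyn, "Quickest change detection using mismatched CUSUM," arXiv:2409.07948, 2024.

[13] M. Bauer, D. Bernard, and A. Tilloy, "Computing the rates of measurement-induced quantum jumps," arXiv:1410.7231, 2014.

[14] M. Ballesteros, N. Crawford, M. Fraas, J. Fröhlich, and B. Schubnel, "Perturbation theory for weak measurements in quantum mechanics, I: Systems with finite-dimensional state space," arXiv:1709.03149, 2017.

[15] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

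[16] C. M. Goldie, "Implicit renewal theory and tails of solutions of random equations," *Ann. Appl. Probab.*, vol. 1, 1991.
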